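\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\title{Collapse of the Self Organizing Maps of least distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule
\begin{abstract}
We ask whether the distortion measure of a Self Organizing Map reaches its minimum on a map with distinct centroids. We prove that it does not, and we compute the infimum exactly, for a class of high dimensional laws containing the Gaussian law, the uniform law on a ball, and any bounded signal observed in Gaussian noise. With the usual neighborhoods of finite range, the infimum is a fixed multiple of the $k$-means error, where $k=1$ for a string, $k=2$ for a square grid, and $k=2^{e-1}$ for a grid of dimension $e$. This holds down to a sharp critical dimension, logarithmic in the number of units. In the same regime, every equilibrium of the SOM algorithm with distinct centroids is worse, by a constant factor, than a map shrunk to a point. For a string with three centroids and standard Gaussian observations, the best maps shrink to a point if and only if the dimension is at least five.
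\end{abstract}
\hrule
\paragraph*{keywords} Self Organizing Map, distortion measure, existence of minimizers, border effect, $k$-means, high dimension, Poincar\'e inequality.

\section{Introduction}

The quality of a Kohonen map is commonly assessed by its distortion, a within-class variance extended to the neighboring classes (see Kohonen \cite{Kohonen}, Cottrell et al.\ \cite{Cottrell}, Vesanto et al.\ \cite{Vesanto}). For a continuous law the SOM algorithm is not a gradient descent (Erwin et al.\ \cite{Erwin}), unless the choice of the winning unit is modified (Heskes \cite{Heskes}). Kohonen \cite{Kohonen99} observed in dimension one that its equilibria differ from the minima of the distortion. Rynkiewicz \cite{Rynkiewicz} extended this comparison to every dimension, and proved the consistency of the maps which almost minimize the empirical distortion.

Both results of \cite{Rynkiewicz} keep the centroids apart. Consistency is proved among maps whose centroids are separated by some $\delta>0$, and the comparison with the algorithm supposes that no centroids collapse at the minimum. Without neighbors this costs nothing, since an optimal quantizer exists and has distinct centroids (see \cite[Theorem 7]{Cottrell} or Graf and Luschgy \cite{Graf}). Is the same true with neighbors and, if not, onto what do the best maps collapse? We have not found this question in the literature. Centroids are known to merge at high temperature in the soft version of the algorithm (Graepel et al.\ \cite{Graepel}), but this is caused by an entropy term which is absent here. Closer in spirit, Li and Mossel \cite{Li} recently showed that the minimizers of the t-SNE criterion shrink to a point on some high dimensional data; their criterion and their mechanism are different from ours.

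We will answer the question in high dimension. The starting point is the familiar fact that the units on the border of the grid have fewer neighbors than the others. Firstly, we will find the least distortion to leading order, and a threshold at which the share of the observations won by the corners jumps from $0$ to $1$. Secondly, we will prove the main result, Theorem \ref{main}: beyond this threshold the infimum is not reached, and the $2^e$ corners merge two by two onto an optimal quantizer with $2^{e-1}$ points. The reason for this halving is that a corner needs its neighbors near it but must prevent them from winning, and that it takes two corners, one on each side, to hide a centroid. Finally, we will show that the equilibria of the algorithm stay a constant factor above the infimum, and we will compute the exact critical dimension of the string with three centroids used in \cite{Rynkiewicz}, for Gaussian observations.

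\section{Distortion measure and assumptions}

The observation $\omega\in\R^d$ follows a centered law $P$ with a density and a finite second moment. We write $\E[f;B]=\int_B f\,dP$.

\begin{definition}
Fix integers $e,s\geq1$. The neighborhood function $\Lambda:\mathbb Z^e\to[0,1]$ is invariant under permutations and sign changes of the coordinates, is nonincreasing in the absolute value of each coordinate, vanishes outside $[-s,s]^e$, and satisfies $\Lambda(0)=1$ and $\lambda:=\Lambda(1,0,\dots,0)>0$. The set of units is $I=\{1,\dots,L\}^e$, with $L\geq s+2$ if $e=1$ and $L\geq 2s+2$ if $e\geq2$. Two units $i\neq j$ are neighbors if $\Lambda(i-j)>0$. The elements of $K=\{1,L\}^e$ are the corners, and the other units are called ordinary. We put $q=2^e$ and $r=2^{e-1}$.
\end{definition}

Note that all the neighbors of a corner are ordinary.

\begin{definition}
The weight of a unit is $\mu_i=\sum_{j\in I}\Lambda(i-j)$. For $0\leq k\leq e$, let
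\[
m_k=\sum_{j\in\mathbb Z^k\times\{0,1,2,\dots\}^{e-k}}\Lambda(j).
\]
\end{definition}

Thus $m_0$ is the weight of a corner, and $m_k$ is the weight in the middle of a $k$-dimensional face of a large grid. These numbers are $(2,3)$ for the string with two neighbors, $(3,4,5)$ for the square grid with four neighbors, and $(4,6,9)$ with eight neighbors.

\begin{definition}
Let $D_I$ be the set of maps $x=(x_i)_{i\in I}\in(\R^d)^I$ with pairwise distinct centroids. Let $C_i$ be the Voronoi cell of $x_i$, and let $w=w(\omega)$ be the winning unit, defined by $\omega\in C_w$. The distortion and its infimum are
\[
V(x)=\frac12\sum_{i,j\in I}\Lambda(i-j)\,\E\big[\|x_j-\omega\|^2;C_i\big],
\qquad V^*=\inf_{x\in D_I}V(x).
\]
\end{definition}

Ties are broken lexicographically; on $D_I$ they have probability zero.

\begin{definition}
For a finite set $S\subset\R^d$, let $\rho_S(\omega)$ be the distance from $\omega$ to $S$, and let
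\[
F(S)=\E\rho_S^2,\qquad W_N=\inf_{1\leq|S|\leq N}F(S).
\]
So $W_N$ is the $N$-means error and $W_1=\E\|\omega\|^2$. When a map is given, a unit or a set of units stands in this notation for its centroids, and we put
\[
A=A(x)=\{\omega:\rho_I(\omega)<\rho_K(\omega)\}.
\]
\end{definition}

Up to a null set, $A$ is the set of observations won by ordinary units.

From now on $\Lambda$ is fixed and $d\to\infty$. The law $P$ and the side $L$ depend on $d$, and $L$ may stay constant. We use two assumptions.

\begin{description}
\item[(H1)] $W_1\to\infty$, and there is a constant $\sigma$, independent of $d$, such that $\Var f\leq\sigma^2\,\E\|\nabla f\|^2$ for every Lipschitz function $f$.
\item[(H2)] For every $R>0$ there is $\kappa>0$ such that, for every $T\geq0$ and all large enough $d$,
\[
P\big(\pi_G\,\omega\in S,\ \|\omega\|\geq T\big)\geq\kappa\vol(S)
\]
for every linear subspace $G$ of dimension $q+1$ and every Borel set $S\subset\{y\in G:\|y\|\leq R\}$. Here $\pi_G$ is the orthogonal projection and $\vol$ is the Lebesgue measure of $G$.
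\end{description}

Both assumptions hold in the following examples.

\begin{itemize}
\item \emph{Signal and noise:} $\omega=\xi+\gamma$, where $\gamma$ is standard Gaussian and $\xi$ is any independent centered vector with $\|\xi\|\leq R_0$, $R_0$ being fixed. Then (H1) holds with $\sigma^2=\exp(4R_0^2)$ (Bardet et al.\ \cite[Theorem 1.2]{Bardet}). Given $\xi$, the density of $\pi_G\,\omega$ is at least $(2\pi)^{-(q+1)/2}\exp(-(R+R_0)^2/2)$ on the ball of radius $R$. The orthogonal component is conditionally independent of $\pi_G\,\omega$, and for large $d$ its norm exceeds $T$ with probability at least $1/2$. This gives (H2).
\item \emph{Uniform law on the ball of radius $\sqrt d$.} The Poincar\'e constant of a rotation invariant log-concave law is at most a universal multiple of $W_1/d$ (Bobkov \cite{Bobkov}), which gives (H1). The density of $\pi_G\,\omega$ is proportional to $(1-\|y\|^2/d)_+^{(d-q-1)/2}$ and tends locally uniformly to the Gaussian density. Given $\pi_G\,\omega=y$, the orthogonal component is uniform on a ball of radius $(d-\|y\|^2)^{1/2}$. This gives (H2).
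\end{itemize}

Up to a similarity, the second example is the uniform law on the ball inscribed in $[0,1]^d$, so it belongs to the framework of \cite{Rynkiewicz}. In the proofs we take $\sigma=1$, which amounts to a fixed change of scale.

\section{Leading order of the least distortion}

\subsection{Upper bound}

The first lemma shows how two units hide all the centroids placed between them.

\begin{lemma}\label{pairs}
Suppose that $I$ contains $n$ disjoint pairs of units of weight at most $\mu$, and that the $n$ sets formed by a pair and its neighbors are disjoint. Then $2V^*\leq\mu W_n$.
\end{lemma}

\paragraph{Proof}
Split $I$ into $n$ classes, the $p$-th containing the $p$-th pair and its neighbors. Within each class choose distinct numbers $a_j\in[-1,1]$, the values $-1$ and $1$ going to the pair. Take distinct points $y_1,\dots,y_n$ and a unit vector $\theta$, and put $x_j=y_p+\varepsilon a_j\theta$ for $j$ in the $p$-th class. This map is in $D_I$ for small $\varepsilon>0$. Almost every $\omega$ has a unique nearest point $y_p$ and satisfies $\langle\omega-y_p,\theta\rangle\neq0$. For small $\varepsilon$ such an $\omega$ is won by a unit of the $p$-th pair. By dominated convergence, $\lim_{\varepsilon\to0}2V(x)\leq\mu F(\{y_1,\dots,y_n\})$. $\blacksquare$

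\medskip
Pairing the corners which differ only in their first coordinate, we get
\begin{equation}\label{upper}
2V^*\leq m_0W_r .
\end{equation}

\subsection{Lower bound}

\begin{lemma}\label{weights}
For $0\leq k\leq e$, let $I_k$ be the set of ordinary units having exactly $k$ coordinates in $\{s+1,\dots,L-s\}$. Then $|I_k|\leq(4s)^eL^k$, and $\mu_i\geq\max(m_k,m_0+\lambda)$ for $i\in I_k$.
\end{lemma}

\paragraph{Proof}
We have $|I_k|\leq\binom ek(2s)^{e-k}L^k$. If $\psi$ is nonincreasing, $\psi(L-1)=0$ and $1<l<L$, then
\[
\sum_{j=1}^L\psi(|l-j|)-\sum_{j=1}^L\psi(j-1)=\sum_{n=1}^{l-1}\psi(n)-\sum_{n=L-l+1}^{L-2}\psi(n)\geq\psi(1).
\]
Apply this on each line of the grid parallel to a given axis. It shows that replacing a coordinate lying in $\{2,\dots,L-1\}$ by $1$ lowers the weight by at least $\lambda$. Replacing $L$ by $1$ leaves the weight unchanged. Starting from $i\in I_k$, such replacements lead to a unit of weight $m_k$, and then to a corner. $\blacksquare$

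\begin{lemma}\label{conc}
Assume (H1). If $b,N$ are positive integers and $|S|\leq bN$, then
\[
\E(W_N-\rho_S^2)_+\leq4b\sqrt{W_1}.
\]
In particular $W_N\leq W_{bN}+4b\sqrt{W_1}$.
\end{lemma}

\paragraph{Proof}
By splitting $S$ into $b$ parts we may suppose $b=1$. Since $\Var\rho_S\leq1$, we have $\sqrt{W_N}\leq\E\rho_S+1$, and therefore $\E(\sqrt{W_N}-\rho_S)_+\leq2$. We conclude with $(W_N-\rho_S^2)_+\leq2\sqrt{W_1}\,(\sqrt{W_N}-\rho_S)_+$. $\blacksquare$

\medskip
A face of higher dimension has heavier units, but more of them. The competition between the corners and the other faces is measured by
\[
\Theta=\min_{1\leq k\leq e}\frac{m_kW_{L^k}}{m_0W_1}.
\]

\begin{theorem}\label{leading}
Under (H1),
\[
2V^*=\min_{0\leq k\leq e}m_kW_{L^k}+O\big(\sqrt{W_1}\big).
\]
Moreover, for maps such that $V(x)=V^*+o(W_1)$, we have $P(A)\to0$ if $\liminf\Theta>1$, and $P(A)\to1$ if $\limsup\Theta<1$.
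\end{theorem}

\paragraph{Proof}
We have $2V(x)\geq\E[\mu_w\rho_I^2]$, and $\rho_I=\rho_J$ on $\{w\in J\}$. Lemmas \ref{weights} and \ref{conc}, applied to $J=K,I_0,\dots,I_e$, give uniformly in $x$
\begin{equation}\label{faces}
\begin{split}
2V(x)\geq{}& m_0W_1P(w\in K)+(m_0+\lambda)W_1P(w\in I_0)\\
&+\sum_{k=1}^em_kW_{L^k}P(w\in I_k)-O\big(\sqrt{W_1}\big).
\end{split}
\end{equation}
This proves the lower bound. The upper bound for $k=0$ follows from (\ref{upper}). For $k\geq1$, consider the units whose first $k$ coordinates are congruent to $1$ modulo $2s+1$ and whose other coordinates equal $1$. There are $n_k\geq L^k/(2s+1)^k$ of them, their weights are at most $m_k$, and their neighborhoods are disjoint. Lemma \ref{pairs}, or (\ref{upper}) if $n_k=1$, gives $2V^*\leq m_kW_n$ for some $n\geq n_k/3$. By Lemma \ref{conc}, $W_n\leq W_{L^k}+O(\sqrt{W_1})$. The assertions on $P(A)$ follow by comparing this upper bound with (\ref{faces}). $\blacksquare$

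\medskip
We record for later use that, if $\liminf\Theta>1$, then (\ref{faces}) gives $\varepsilon_0>0$ such that, for large $d$ and uniformly in $x$,
\begin{equation}\label{macro}
2V(x)\geq m_0W_1\big(1+\varepsilon_0P(A)\big)-O\big(\sqrt{W_1}\big).
\end{equation}
By Lemma \ref{conc}, the condition $\liminf\Theta>1$ always holds for a fixed grid.

\section{Collapse of the almost minimum of distortion}

The error term of Theorem \ref{leading} is too large to distinguish $W_1$, $W_r$ and $W_q$. We will now remove it entirely and show that (\ref{upper}) is an equality. In Sections \ref{s:cost} to \ref{s:exact} we assume (H1), (H2), $\liminf\Theta>1$, and that $e=1$ or $m_0>2$.

\subsection{Cost of the ordinary units}\label{s:cost}

Let $u=\rho_K-\rho_I$. This function is nonnegative, $2$-Lipschitz, and vanishes outside $A$. Put $M=m_0+\lambda$ and $\Gamma_1=2M^2/\lambda$. On $A$, Lemma \ref{weights} gives
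\[
\mu_w\rho_I^2\geq M\rho_K^2-2M\rho_Ku\geq\Big(m_0+\frac\lambda2\Big)\rho_K^2-\Gamma_1u^2 .
\]
Hence
\begin{equation}\label{decomp}
2V(x)\geq m_0F(K)+\Delta+\frac\lambda2\E[\rho_K^2;A]-\Gamma_1\E u^2,
\end{equation}
where
\[
\Delta=\sum_{c\in K}\sum_{j\neq c}\Lambda(c-j)\,\E[\rho_j^2-\rho_c^2;C_c].
\]
All the integrands in $\Delta$ are nonnegative. The last term of (\ref{decomp}) is controlled by a standard form of the Poincar\'e inequality.

\begin{lemma}\label{small}
If $f\geq0$ is $2$-Lipschitz and vanishes outside a set $B$ with $P(B)\leq1/2$, then $\E f^2\leq8P(B)$.
\end{lemma}

\paragraph{Proof}
The gradient of $f$ vanishes almost everywhere outside $B$, so $\Var f\leq4P(B)$. Moreover $(\E f)^2\leq P(B)\,\E f^2\leq\frac12\E f^2$. $\blacksquare$

\medskip
For an ordinary unit $j$, let $t_1(j)\leq t_2(j)\leq t_3(j)$ be the three smallest distances from $x_j$ to the centroids of the corners, with $t_3(j)=\infty$ if $e=1$. The next lemma says that one corner cannot hide a centroid: what matters is the distance to the \emph{second} nearest corner.

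\begin{lemma}\label{hide}
For all $R,\tau>0$ there is $\kappa_1>0$ such that the following holds for every $T\geq 0$ and all large enough $d$. If $x\in D_I$, $j$ is ordinary, $\|x_j\|\leq R$ and $t_3(j)\geq\tau$, then
\[
P\big(A\cap\{\|\omega\|\geq T\}\big)\geq\kappa_1\min\big(t_2(j),\tau\big).
\]
In particular, if $P(A)\to0$ and $\|x_j\|$ stays bounded as $d\to\infty$, the unit $j$ possibly depending on $d$, then $t_2(j)\to0$.
\end{lemma}

\paragraph{Proof}
Let $G$ be a subspace of dimension $q+1$ containing $x_j$ and the centroids of the corners. Let $B$ be the open ball of $G$ with center $x_j$ and radius $\tau/2$. For $l=1,2$, let $H_l$ be the half-space of the points of $G$ strictly closer to $x_j$ than to its $l$-th nearest corner. Since $t_3(j)\geq\tau$, the condition $\pi_G\,\omega\in B\cap H_1\cap H_2$ implies $\omega\in A$.

As $t_1(j)>0$, the set $H_1$ contains half of $B$. The set $H_2$ contains half of $B$ and, in addition, a cylinder in $B$ of radius $\tau/4$ and height $\min(t_2(j),\tau)/4$. Therefore
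\[
\vol(B\cap H_1\cap H_2)\geq\vol(B\cap H_1)+\vol(B\cap H_2)-\vol(B)
\]
is at least the volume of this cylinder, and (H2) gives the inequality. Finally, if $t_2(j)\geq\tau$ along a subsequence, then $t_3(j)\geq\tau$ too, and $P(A)\geq\kappa_1\tau$ for large $d$ along this subsequence. $\blacksquare$

\subsection{Pairing of the corners}

We need some moment bounds. For a unit vector $\theta$, (H1) applied to $\langle\omega,\theta\rangle$ and to the truncations of its square gives $\E\langle\omega,\theta\rangle^2\leq1$ and $\E\langle\omega,\theta\rangle^4\leq5$. Projecting on the span of the corners, we deduce $F(K)\geq W_1-q$. For two points $y,z$, we have
\[
\rho_z^2-\rho_y^2=X-t,\qquad X=2\langle\omega,y-z\rangle,\quad t=\|y\|^2-\|z\|^2,
\]
so that
\begin{equation}\label{near}
\big\|\rho_z^2-\rho_y^2\big\|_{L^2(P)}\leq\|y-z\|\,\big(2+\|y\|+\|z\|\big).
\end{equation}
If $\|z\|$ stays bounded and $\|y\|\to\infty$, Chebyshev's inequality and the bound $(X-t)_+\leq X^4/t^3$ give
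\begin{equation}\label{far}
\rho_y^2-\rho_z^2\to+\infty\ \mbox{ in probability},\qquad\E(\rho_z^2-\rho_y^2)_+\to0 .
\end{equation}

\begin{proposition}\label{pairing}
Consider a sequence of dimensions tending to infinity, and maps $x\in D_I$ with $2V(x)\leq m_0W_r+o(1)$. Then $P(A)\to0$ and, along a subsequence, the centroids of the corners are bounded and can be grouped in $r$ pairs such that:
\begin{enumerate}
\item the distance within each pair tends to $0$, and the distances between different pairs are bounded away from $0$;
\item each pair is at a distance $o(1)$ from an ordinary centroid.
\end{enumerate}
\end{proposition}

\paragraph{Proof}
By (\ref{macro}), $P(A)\to0$. Then $\E u^2\to0$ by Lemma \ref{small}, and (\ref{decomp}) gives
\begin{equation}\label{budget}
m_0F(K)+\Delta\leq m_0W_r+o(1).
\end{equation}
In particular $\Delta$ is bounded.

The corners and their neighbors form a finite family, which we label independently of $L$ by the position of each neighbor relative to its corner. We pass to a subsequence along which each centroid of this family is bounded or has a norm tending to infinity, their mutual distances converge in $[0,\infty]$, and $P(C_c)$ converges for each corner $c$. Call \emph{cluster} a maximal set of at least two bounded corners whose mutual distances tend to $0$. Let $a$ be the number of clusters, let $Y$ contain one centroid from each cluster, and let $Z$ be the set of centroids of the corners lying in no cluster. Then $|Z|\leq2(r-a)$. By Lemma \ref{hide}, every bounded neighbor of a corner is at a distance $o(1)$ from a cluster.

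\emph{There is at least one cluster.} Some corner is bounded, for otherwise (\ref{far}) with $z=0$ would give $F(K)-W_1\to\infty$, contrary to (\ref{budget}). Call a corner $c$ active if $\lim P(C_c)>0$. Active corners exist because $P(A)\to0$, and they are bounded by (\ref{far}). Their neighbors are bounded too, for otherwise (\ref{far}) would give $\Delta\to\infty$. Hence $a\geq1$.

\emph{There are $r$ clusters.} If $j$ is a neighbor of a corner, then $\E(\rho_Y^2-\rho_j^2)_+\to0$, by (\ref{near}) if $x_j$ is bounded and by (\ref{far}) if it is not. Therefore
\[
\Delta\geq(m_0-1)\,\E[\rho_Y^2-\rho_K^2;A^c]-o(1).
\]
For $y\in Y$ we have $0\leq\rho_Y^2-\rho_K^2\leq\sum_{c\in K}(\rho_y^2-\rho_c^2)_+$. The integral of this sum over $A$ tends to $0$, by (\ref{near}) and the Cauchy--Schwarz inequality for the bounded corners, and by (\ref{far}) for the others. So $\Delta\geq(m_0-1)(F(Y)-F(K))-o(1)$. As $F(K)=F(Y\cup Z)+o(1)$, (\ref{budget}) yields
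\begin{equation}\label{twolevel}
F(Y\cup Z)+(m_0-1)F(Y)\leq m_0W_r+o(1).
\end{equation}
Suppose $a<r$. Then $e\geq2$, hence $m_0>2$. Split $Z$ into two sets $Z_1,Z_2$ with at most $r-a$ points each. We use the usual submodularity inequality
\[
\rho_{Y\cup Z_1}^2+\rho_{Y\cup Z_2}^2\leq\rho_{Y\cup Z}^2+\rho_Y^2,
\]
which holds because the smaller term on the left equals $\rho_{Y\cup Z}^2$ and the larger is at most $\rho_Y^2$. It gives $F(Y\cup Z)+F(Y)\geq2W_r$. Since $m_0>2$, (\ref{twolevel}) then implies $F(Y)\leq W_r+o(1)$.

On the other hand, let $R$ bound the norms of the points of $Y$. Take a subspace $G\supset Y$ of dimension $q+1$ and a point $y_0\in G$ of norm $R+3$. When $\|\pi_G\,\omega-y_0\|\leq1$ we have $\rho_Y^2-\rho_{y_0}^2\geq3$, and by (H2) this event has probability at least some fixed $\eta>0$. Hence $W_r\leq F(Y\cup\{y_0\})\leq F(Y)-3\eta$, a contradiction. Thus $a=r$, which proves the first assertion. Moreover $F(K)=F(Y)+o(1)\geq W_r-o(1)$, so $\Delta\to0$ by (\ref{budget}).

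\emph{Each pair is near an ordinary centroid.} Choose $\tau>0$ such that the points of $Y$ are at least $3\tau$ apart, and a subspace $G$ of dimension $q+1$ containing the corners. For $y\in Y$ let $S=\{\|\pi_G\,\omega-y\|\leq\tau\}$. By (H2), $\liminf P(S)>0$. For large $d$, the set $S\setminus A$ is won by the pair of $y$. So, along a further subsequence, one corner $c$ of this pair satisfies $P(S\cap C_c)\geq\eta'$ for a fixed $\eta'>0$. Let $j$ be a neighbor of $c$. As $c$ is active, $x_j$ is bounded, and hence at a distance $o(1)$ from some $y'\in Y$. If $y'\neq y$, then $\rho_{y'}^2-\rho_y^2\geq3\tau^2$ on $S$, and (\ref{near}) gives $\Delta\geq3\tau^2\eta'\Lambda(c-j)-o(1)$. This is impossible, so $y'=y$. $\blacksquare$

\subsection{Exact value of the infimum}\label{s:exact}

It remains to show that opening the pairs slightly is never profitable. An opening of size $t$ gains at most a fixed multiple of $t$, and we will see that it costs an arbitrarily large multiple of $t$.

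\begin{theorem}\label{main}
Assume (H1), (H2), $\liminf\Theta>1$, and that $e=1$ or $m_0>2$. For every large enough $d$,
\[
V^*=\frac{m_0}{2}\,W_{2^{e-1}},
\]
and no map of $D_I$ reaches this value.

Moreover, fix such a $d$ and let $x^n\in D_I$ satisfy $V(x^n)\to V^*$. Then $P(A(x^n))\to0$. Every subsequence has a further subsequence along which the corners converge two by two to the points of an optimal quantizer of size $2^{e-1}$, and along which no centroid has any other limit point in the support of $P$.
\end{theorem}

\paragraph{Proof}
Let $h(x)>0$ be the minimum, over all groupings of the corners in pairs, of the largest distance within a pair. We claim that there is an integer $n_0$ with the following property. If $d\geq n_0$ and $2V(x)\leq m_0W_r+1/n_0$, then the centroids of the corners have norm at most $n_0$ and
\begin{equation}\label{key}
2V(x)\geq m_0W_r+h(x)+\frac\lambda4\E[\rho_K^2;A].
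\end{equation}

Suppose not. Taking a counterexample for each $n_0$, we obtain a sequence to which Proposition \ref{pairing} applies. Along a subsequence, the corners have norm at most $R-1$ and different pairs are at least $2\tau$ apart, for some fixed $R$ and $\tau>0$. It is enough to prove (\ref{key}) for large $d$ along this subsequence. Let $\kappa_1$ be given by Lemma \ref{hide} for $R$ and $\tau$, and let $\Gamma_2=4r(1+R)$. Since $\kappa_1$ does not depend on $T$, we can fix $T>0$ such that
\begin{equation}\label{choice}
\Big(\frac\lambda4T^2-32\Gamma_1\Big)\kappa_1\geq m_0\Gamma_2+\Gamma_1+2 .
\end{equation}
Let $J$ be the set of ordinary units with $\|x_j\|\leq R+4T$, and put
\[
t=\max_{j\in J}t_2(j),\qquad A_T=A\cap\{\rho_K>T\}.
\]
By Lemma \ref{hide}, $t\to0$. So, for large $d$, every $j\in J$ satisfies $\|x_j\|\leq R$ and $t_3(j)\geq\tau$, and its two nearest corners form a pair. By the second assertion of Proposition \ref{pairing}, every pair occurs in this way. Hence the distance within each pair is at most $2t$. Removing one corner from each pair and using (\ref{near}), we obtain
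\begin{equation}\label{gain}
h(x)\leq2t,\qquad F(K)\geq W_r-\Gamma_2t .
\end{equation}
Now apply Lemma \ref{hide}, with $T+R$ in place of $T$, to a unit realizing $t$. Since $\|\omega\|\geq T+R$ implies $\rho_K>T$, we get for large $d$
\begin{equation}\label{loss}
P(A_T)\geq\kappa_1t .
\end{equation}

Next we bound $\E u^2$. On $A\cap\{\rho_K<2T\}$ the winner lies within $4T$ of a corner, so it belongs to $J$, and $u\leq t_1(w)\leq t$. On $\{\rho_K\geq2T\}$ we have $u\leq\rho_K\leq2(\rho_K-T)$, so $u\leq2f$ with $f=\min(u,(\rho_K-T)_+)$. The function $f$ is $2$-Lipschitz and vanishes outside $A_T$. By Lemma \ref{small},
\begin{equation}\label{usquare}
\E u^2\leq t^2+32P(A_T).
\end{equation}
Inserting (\ref{gain}) and (\ref{usquare}) in (\ref{decomp}) gives
\[
2V(x)-m_0W_r\geq\frac\lambda4\E[\rho_K^2;A]+\Big(\frac\lambda4T^2-32\Gamma_1\Big)P(A_T)-m_0\Gamma_2t-\Gamma_1t^2 .
\]
By (\ref{choice}), (\ref{loss}) and $t\leq1$, the last three terms add up to at least $2t\geq h(x)$. This proves the claim.

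Fix $d\geq n_0$. The claim shows that $2V>m_0W_r$ on $D_I$, and with (\ref{upper}) this is the first part of the theorem. Along a minimizing sequence the corners are bounded, $h(x^n)\to0$ and $\E[\rho_K^2;A]\to0$. As $P$ has a density, $P(\rho_K\leq\varepsilon)\to0$ when $\varepsilon\to0$, uniformly in the map. Hence $P(A(x^n))\to0$. By compactness, we can extract a subsequence along which the corners converge two by two to points $y_1,\dots,y_r$. Since $2V\geq m_0F(K)-m_0\E[\rho_K^2;A]$, these points satisfy $F(\{y_1,\dots,y_r\})=W_r$. Finally, if a centroid had another limit point $z$ in the support of $P$, a fixed small ball around $z$ would lie in $A(x^n)$ for infinitely many $n$. This contradicts $P(A(x^n))\to0$. $\blacksquare$

\medskip
Neither (H2) nor the condition on $m_0$ can simply be dropped. Take $e=2$.
\begin{itemize}
\item The uniform law on $[-1,1]^d$ satisfies (H1), so Theorem \ref{leading} applies to it, but the boundary of its support can play the role of a second corner. Place the corners close to the centers of the four facets $\omega_1=\pm1$, $\omega_2=\pm1$, and line up each quarter of the grid between its corner and that center. In the limit, $2V=m_0(W_1+1-2\E\max(|\omega_1|,|\omega_2|))=m_0(W_1-1/3)$. But $W_2>W_1-1/3$, because two points lie on a line and every direction has variance $1/3$.
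\item For the Gaussian law, place one pair of corners, hiding all the ordinary units, at a point $y_1$, and the other two corners at $y_2$ and $y_3$. In the limit, $2V=F(\{y_1,y_2,y_3\})+(m_0-1)F(\{y_1\})$. Take for $\{y_1,y_2,y_3\}$ the best three points of a fixed axis. This value is then less than $m_0W_2$, for all $d$, if $m_0$ is close enough to $1$.
\end{itemize}

\subsection{The critical dimension}

For the standard Gaussian law, Shannon's rate-distortion theorem states that $W_N/d\to\exp(-2\alpha)$ when $(\log N)/d\to\alpha$ (see Cover and Thomas \cite[Chapter 10]{Cover}). By monotonicity, $W_N/d=N^{-2/d}+o(1)$ uniformly in $N$. The same is true for both examples of Section 2. Indeed, they can be coupled with a standard Gaussian vector $\gamma$ so that $\E\|\omega-\gamma\|^2=O(1)$ (for the ball, give $\omega$ the direction of $\gamma$), and this changes $\sqrt{W_N}$ by $O(1)$. Hence, in these examples,
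\[
\Theta=\min_{1\leq k\leq e}\frac{m_k}{m_0}L^{-2k/d}+o(1).
\]
Define
\[
d_c(L)=\log L\cdot\max_{1\leq k\leq e}\frac{2k}{\log(m_k/m_0)},
\]
suppose that $e=1$ or $m_0>2$, and fix $\varepsilon>0$. If $d\to\infty$ with $d\geq(1+\varepsilon)d_c(L)$, Theorem \ref{main} applies. If $d\to\infty$ with $d\leq(1-\varepsilon)d_c(L)$, Theorem \ref{leading} shows that $2V^*$ is smaller than $m_0W_r$ by a constant factor, and that the corners of the best maps win a vanishing share of the observations. The threshold is therefore sharp.

For instance, take the square grid with eight neighbors and the standard Gaussian law. The best two-level quantizer of a standard normal variable has error $1-2/\pi$ (see \cite{Graf}), so $W_2=d-2/\pi$. Here $d_c(L)=2\log L/\log(3/2)\approx4.93\log L$, and in the collapsed regime
\[
V^*=2d-\frac4\pi,
\]
whatever the number of units.

\subsection{Consequence for the empirical distortion}

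Fix a dimension in which Theorem \ref{main} holds. Suppose, as in \cite{Rynkiewicz}, that the observations and the centroids lie in a compact cube $Q$. This does not change $V^*$, since the points $y_p$ of Lemma \ref{pairs} can be taken in the interior of $Q$. The limit points of the estimator of \cite{Rynkiewicz} minimize $V$ among the $\delta$-separated maps. As $\delta\to0$ they form a minimizing family, so they collapse as described in Theorem \ref{main}.

The same happens if the separation is dropped from the start. The functions $\omega\mapsto\sum_j\Lambda(w(\omega)-j)\|x_j-\omega\|^2$, for $x\in D_I\cap Q^I$, are uniformly bounded on $Q$. Their subgraphs are Boolean combinations of a fixed number of polynomial inequalities of degree at most two. They therefore form a bounded Vapnik--Chervonenkis class with a Borel parametrization, and the uniform law of large numbers holds (see van der Vaart and Wellner \cite[Sections 2.4 and 2.6]{vdV}). Thus any maps which minimize the empirical distortion of an i.i.d.\ sample on $D_I\cap Q^I$, up to an error tending to $0$, form almost surely a minimizing sequence for $V$.

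\section{The SOM algorithm and the collapsed maps}

\subsection{Distortion of the equilibria}

A map $x\in D_I$ is an equilibrium of the SOM algorithm, on-line or batch, if
\begin{equation}\label{equilibrium}
\E\big[\Lambda(i-w)(\omega-x_i)\big]=0\quad\mbox{for all }i\in I
\end{equation}
(see \cite{Cottrell,Rynkiewicz}). By the proof of Lemma \ref{pairs} with one pair of corners, a map shrinking to the mean along a line has a distortion tending to $m_0W_1/2$. No equilibrium does as well.

\begin{theorem}\label{gap}
Assume (H1), (H2) and $\liminf\Theta>1$. There is $\varepsilon>0$ such that, for every large enough $d$, every equilibrium $x\in D_I$ satisfies
\[
V(x)\geq(1+\varepsilon)\frac{m_0}2W_1\geq(1+\varepsilon)V^* .
\]
\end{theorem}

\paragraph{Proof}
By (\ref{macro}), it is enough to exclude a sequence of equilibria with $d\to\infty$ and $P(A)\to0$. In such a sequence, some corner $c_0$ eventually has $P(C_{c_0})\geq1/(2q)$. Let $j$ be a neighbor of $c_0$ with $\Lambda(j-c_0)=\lambda$. Since $\|\E[\Lambda(j-w)\omega]\|\leq1$, equation (\ref{equilibrium}) gives $\|x_j\|\leq2q/\lambda$. By Lemma \ref{hide}, along a subsequence there is a set $K'$ of at least two corners at a distance $o(1)$ from $x_j$, the other corners being at a distance at least $3\tau$ for some $\tau>0$.

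Let $G$ be a subspace of dimension $q+1$ containing $x_j$ and the corners, and let $B$ be its ball with center $x_j$ and radius $\tau$. For large $d$, the nearest corner to each point of $B$ is in $K'$. So some $c\in K'$ is the nearest corner on a subset of $B$ of volume at least $\vol(B)/q$. Take $c'\in K'\setminus\{c\}$ and put
\[
\ell(\omega)=\Big\langle\omega-x_c,\frac{x_c-x_{c'}}{\|x_c-x_{c'}\|}\Big\rangle .
\]
On $C_c$ we have $\ell\geq-\|x_c-x_{c'}\|/2=-o(1)$. Choose $\eta>0$, depending only on $q$ and $\tau$, such that any slab of width $2\eta$ meets $B$ in a volume at most $\vol(B)/(2q)$. By (H2), the event that $c$ is the nearest corner and $\ell>\eta$ has a probability bounded away from $0$. As $P(A)\to0$, we deduce $\liminf\E[\ell;C_c]>0$.

However, all the neighbors of $c$ are ordinary, so (\ref{equilibrium}) with $i=c$ gives
\[
\big|\E[\ell;C_c]\big|\leq\E\big[|\ell|;A\big]\leq(1+\|x_c\|)\,P(A)^{1/2}\to0 .
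\]
This is a contradiction. $\blacksquare$

\subsection{Example: three centroids and Gaussian observations}

The previous proofs do not say how large $d$ must be. We now find the exact answer for the string of \cite{Rynkiewicz}, that is $I=\{1,2,3\}$, $\Lambda(0)=\Lambda(\pm1)=1$ and $\Lambda(\pm2)=0$, when $P$ is the standard Gaussian law. Here $m_0W_1/2=d$, and
\begin{equation}\label{three}
2V(x)=\E\rho_2^2+\E\min(\rho_1^2,\rho_3^2)+\E\big[\max(\rho_1^2,\rho_3^2);C_2\big].
\end{equation}

\begin{theorem}
If $d\geq5$, then $V^*=d$, this value is not reached, and every minimizing sequence converges to $(0,0,0)$. If $d\leq4$, then $V^*<d$ and no minimizing sequence shrinks to a point.
\end{theorem}

\paragraph{Proof}
Let $\gamma_1$ be a standard normal variable, $\varphi$ its density, and $g=\E|\gamma_1|=2\varphi(0)=\sqrt{2/\pi}$. For a unit vector $\theta$ and $x=(-h\theta,0,h\theta)$, (\ref{three}) gives
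\[
2V(x)-2d=h^2-2gh+\int_{-h/2}^{h/2}\big(d-1+(|t|+h)^2\big)\varphi(t)\,dt=\frac{d-5}2\,gh+O(h^2).
\]
So $V^*<d$ if $d\leq4$. By (\ref{three}), $\liminf V\geq d$ along maps whose diameter tends to $0$. This proves the second assertion.

Let $d\geq5$. By (\ref{upper}), $V^*\leq d$. For $x\in D_I$ write $x_1=p-h\theta$ and $x_3=p+h\theta$, with $h>0$, and put $\zeta=\|x_2\|$ and $H=\min(h,g)$. The first term of (\ref{three}) equals $d+\zeta^2$.

The even function $t\mapsto\E|\gamma_1-t|$ has second derivative $2\varphi\leq g$, so it is at most $g+gt^2/2$. Hence the second term satisfies
\begin{equation}\label{second}
\begin{split}
\E\min(\rho_1^2,\rho_3^2)&=d+\|p\|^2+h^2-2h\,\E|\gamma_1-\langle p,\theta\rangle|\\
&\geq d+h^2-2gh+(1-gh)\|p\|^2 .
\end{split}
\end{equation}
It is therefore at least $d+H^2-2gH$ if $h\leq g$. The same bound holds if $h>g$, because $W_2=d-g^2$.

The third term is at least $\E[\rho_2^2;C_2]$. Writing $\omega=x_2+v$, we see that this is at least $\nu(C_2-x_2)$, where $\nu$ is the symmetric measure
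\[
\nu(dv)=\|v\|^2\exp\Big(-\frac{\zeta^2}2-|\langle x_2,v\rangle|\Big)P(dv).
\]
Up to a null set, $C_2-x_2$ is the intersection of two half-spaces $\{\langle v,\theta_i\rangle<a_i\}$, $i=1,3$, where $\|\theta_i\|=1$ and $a_i=\|x_i-x_2\|/2$. As $a_1+a_3\geq h$, we can choose $a_i'\in[0,a_i]$ with $a_1'+a_3'=H$. By symmetry, as in Lemma \ref{hide},
\[
\nu(C_2-x_2)\geq\sum_{i=1,3}\nu\{0<\langle v,\theta_i\rangle<a_i'\}.
\]
To bound a slab of width $a\leq H$, take orthonormal coordinates in which $\theta_i=(1,0,\dots,0)$ and $x_2=(z_1,z_2,0,\dots,0)$. Integrating $\|v\|^2$ over the last $d-2\geq3$ coordinates leaves at least $3+v_2^2$. The function $(3+v_2^2)\varphi(v_2)/4$ is a probability density under which $|v_2|$ has mean $5g/4$. By Jensen's inequality,
\begin{align*}
\nu\{0<v_1<a\}&\geq4\varphi(0)\,a\exp\Big(-\frac{a^2}6-\frac{\zeta^2}2-\frac a2|z_1|-\frac{5g}4|z_2|\Big)\\
&\geq2ga\exp\Big(-\frac{H^2}6-\frac{\zeta^2}2-\beta\zeta\Big),
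\end{align*}
where $\beta=g\sqrt{29}/4$; the last step uses $a\leq g$ and the Cauchy--Schwarz inequality. Since $\beta>1$, we have $\exp(-\beta\zeta-\zeta^2/2)\geq1-\beta\zeta$. The third term is thus at least $2gH(1-H^2/6-\beta\zeta)$.

Adding the three bounds and using $H\leq g$, we obtain
\[
2V(x)-2d\geq\zeta^2-2g\beta\,\zeta H+\Big(1-\frac{g^2}3\Big)H^2 .
\]
This quadratic form is positive definite, because
\[
g^2\beta^2=\frac{29}{4\pi^2}<0.74<0.78<1-\frac2{3\pi}=1-\frac{g^2}3 .
\]
As $H>0$, we get $V(x)>d$. If $V(x)\to d$, then $\zeta\to0$ and $h\to0$, and finally $p\to0$ by (\ref{three}) and (\ref{second}). $\blacksquare$

\section{Conclusion}

The assumption that no centroids collapse at the minimum of the distortion fails for very regular laws, and already in dimension five. For the examples considered here, once the dimension is large and exceeds a precise multiple of the logarithm of the number of units, minimizing the distortion of a square map amounts to $2$-means clustering, and minimizing that of a string amounts to computing the mean. The equilibria of the SOM algorithm with distinct centroids cannot give almost all the observations to the corners, so a lower distortion need not indicate a more useful map.

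Our arguments rest on the unequal weights of the units. They say nothing about rings, tori, or neighborhood functions normalized unit by unit. We also leave open whether the infimum is reached below the critical dimension, and its exact value for neighborhood functions of infinite range.

\end{document}
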